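# Distributed Balanced Clustering for Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced clustering asks for a partition of $n$ points of a metric space into $k$ clusters, each of size at most $L$, with small $\ell_p$ cost. Bateni, Bhaskara, Lattanzi and Mirrokni introduced mapping coresets to solve this problem in a constant number of MapReduce rounds. Their main theorem needs $k<n^{1/2-\Omega(1)}$, and the resulting algorithms for $k$-median and $k$-means open $2k$ clusters. Later coreset methods still require $k$ points to fit on one machine.

We remove the restriction on $k$ and reduce the number of clusters to $(1+\epsilon)k$. Our algorithm works in every metric, respects the size bound exactly, and runs in $O(1/\delta)$ rounds on machines with memory $n^\delta$. Its approximation ratio is $O(\log(2/\epsilon))$ for $p=1$, and $O(\epsilon^{-(1-1/p)})$ for every fixed $p>1$. Assuming the one-cycle versus two-cycles conjecture, we show that the latter ratio is optimal up to a constant factor among algorithms whose number of rounds is independent of $\epsilon$.

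## 1 Introduction

Size constraints appear whenever a clustering is used to spread a large data set over many machines. In such applications the number of clusters grows with the data: if a cluster holds at most $L$ points, then $k\ge n/L$. Thus $k$ can be far larger than the memory of a machine, and no machine can store even the list of centers.

Bateni et al. [3] approached distributed balanced clustering through *mapping coresets*. Every input point is moved to one of a few locations, a sequential algorithm clusters the resulting multiset, and the clusters are pulled back to the input. Their main theorem turns a space-efficient sequential $\alpha$-approximation into a constant-round $O(\alpha)$-approximation, provided that $k<n^{1/2-\Omega(1)}$. Smaller or more accurate coresets cannot eliminate a restriction of this kind, since the final instance is solved on one machine.

In this paper the coreset stays distributed. We cut it into pieces of $O(1/\epsilon)$ locations and solve the pieces separately. A piece may, for a fee, send surplus points or unused capacity to nearby *hubs*. Each hub opens clusters for the points it receives and uses the capacity it receives to close other clusters. Rounding wastes at most two clusters per hub, and there are only $O(\epsilon k)$ hubs.

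### 1.1 Our contributions

Our main result, Theorem 3, holds for all $k$ and $L$ and for memory $n^\delta$ per machine. In $O(1/\delta)$ rounds it finds at most $(1+\epsilon)k$ clusters of size at most $L$, with approximation ratio

$$O\!\left(p\cdot\min\Big\{\frac{p^2}{p-1},\ \log\frac2\epsilon\Big\}\cdot\epsilon^{-(1-1/p)}\right).$$

For fixed $\epsilon$ this is $O(p)$, the ratio that [3] obtains with $2k$ clusters and small $k$. To our knowledge, when $k$ exceeds the memory of a machine, no earlier constant-round, constant-factor algorithm used $(2-\Omega(1))k$ clusters, even in Euclidean space.

Theorem 7 is a matching conditional lower bound for every fixed $p>1$. It also shows that the reduction of [3], which adds no clusters of its own, cannot hold for all $k$ when $p>1$. Table 1 compares the results.

| | Metric | Range of $k$ | Clusters | Ratio ($\ell_p$ cost) | Rounds |
|---|---|---|---|---|---|
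| Bateni et al. [3] | any | $k<n^{1/2-\Omega(1)}$ | $2k$ | $O(p)$ | $O(1)$ |
| Czumaj et al. [8], with the splitting of [3] | Euclidean | all | $2k$ | $O_{p,\delta}(1)$ | $O(1/\delta^2)$ |
| Cheng et al. [6] | any | all | $(1+\epsilon)k$ | $O_p(\log\frac2\epsilon)$ | sequential |
| **This paper, $p=1$** | any | all | $(1+\epsilon)k$ | $O(\log\frac2\epsilon)$ | $O(1/\delta)$ |
| **This paper, $p>1$** | any | all | $(1+\epsilon)k$ | $O_p(\epsilon^{-(1-1/p)})$ | $O(1/\delta)$ |
| **Conditional lower bound, $p>1$** | general | $k=n/2$ | $(1+\epsilon)k$ | $\Omega(\epsilon^{-(1-1/p)})$ | $O(1)$ |

*Table 1: Balanced clustering with the size bound respected exactly.*

For $k$-center our ratio is $O_\epsilon(\log n)$, so the constant factor of [3] remains better within its range of $k$. Our total memory is $\widetilde O(n^{2-\delta})$. This fits the model used in [3], but for small $\delta$ it exceeds that of the Euclidean algorithm [8]. We do not treat streaming.

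**Techniques.** Cutting an instance harms the optimal solution in two ways. A point separated from its center needs a new cluster, and the seat it leaves behind is wasted. We let pieces export both points and seats, and count them as $+1/L$ and $-1/L$ of a cluster. The two effects then cancel exactly. The remaining task is to find a random partition that rarely separates two locations whose distance is small compared with their distance to a hub. For the lower bound, we show that a good clustering with $L=2$ must carry parities along long paths.

### 1.2 Related work

**Coresets.** Coresets that preserve capacitated costs within $1\pm\epsilon$ are given by Huang et al. [13] and, with near-optimal size, by Prabhu et al. [20]. Esfandiari et al. [10] study the streaming model. All these summaries have size at least $k$.

**Distributed clustering.** For unconstrained Euclidean clustering, Czumaj et al. give constant-round algorithms with local memory independent of $k$, first with extra centers [7] and then with exactly $k$ centers [8]. Bhore et al. [4] treat doubling metrics. Our coreset construction adapts the two opening rules of [7], sampling and local minima, with radii in the style of Mettu and Plaxton [18] and Bădoiu et al. [2]. We prove it in full because we need general metrics and linear dependence on $p$. In the lower bound, the plan of repeatedly shortening cycles with an approximation algorithm follows Azarmehr et al. [1], who used it for spanning trees.

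**Capacitated clustering.** Li [16, 17] gave the first sequential constant-factor algorithms for capacitated $k$-median with $(1+\epsilon)k$ centers. The recent algorithm of Dai and Li [9] is closest to our use of pieces. It solves penalized instances on pieces of size $O(1/\epsilon)$, obtained from a global linear program and a spanning tree inside a round-or-cut loop. Cheng, Mo and Ding [6] obtain the ratio in Table 1 by deleting centers one at a time. Our partition builds on that of Calinescu, Karloff and Rabani [5], with the analysis of Fakcharoenphol, Rao and Talwar [11]. We share the cluster budget by Lagrangian relaxation, as in Jain and Vazirani [14].

### 1.3 Organization

Section 2 fixes the problem and the model. Section 3 describes the framework and states the results. Section 4 analyzes the algorithm, and Section 5 proves the lower bound.

## 2 Preliminaries

The input is a metric space $(V,d)$ with $n=|V|$. Different points may be at distance zero. Nonzero distances lie in $[1,\Delta]$, where $\Delta=n^{O(1)}$. We write $B(v,r)$ for the closed ball, and $y(X)=\sum_{v\in X}y_v$ for a vector $y$.

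A clustering $\mathcal C$ is a partition of $V$ into clusters $C_i$ with centers $c_i\in C_i$. Its cost is

$$\mathsf{cost}_p(\mathcal C)=\Big(\sum_i\sum_{v\in C_i}d(v,c_i)^p\Big)^{1/p}.$$

For the upper bounds we assume $1\le p\le\log_2 n$. Replacing a larger $p$ by $\log_2 n$ changes costs by a factor of at most 2. When $p=1$ we read $1/(p-1)$ as $\infty$.

**Definition 1** (Balanced clustering). *Let $k,L\le n$ be integers with $kL\ge n$. We denote by $\mathrm{OPT}$ the least cost of a clustering with at most $k$ clusters, each of size at most $L$. An $(A,1+\epsilon)$-approximation has at most $(1+\epsilon)k$ clusters, each of size at most $L$, and cost at most $A\cdot\mathrm{OPT}$.*

**Definition 2** (Mapping coreset, after [3]). *A mapping coreset is a set $S\subseteq V$ of locations together with a map $f:V\to S$. Its size is $|S|$, and its cost is $\mu=(\sum_v d(v,f(v))^p)^{1/p}$. The multiplicity of a location $u$ is $w_u=|f^{-1}(u)|$.*

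**The model.** Each machine stores, and in each round sends and receives, $O(s)$ words, where $s=n^\delta$. A point occupies $O(1)$ words and has an identifier. A machine can evaluate the distance between two points that it holds, and arithmetic on reals is exact. The constants $\delta\in(0,1)$ and $\epsilon\in(0,1]$ are fixed, and $n$ is sufficiently large. The notation $\widetilde O$ hides polynomials in $\log n$ and $1/\epsilon$. In ratios and round bounds, $O(\cdot)$ hides no dependence on $\epsilon$ unless a subscript says so.

Sorting and prefix sums on $N$ records take $O(\log_s N)$ rounds and $\widetilde O(N)$ total memory [12]. The same then holds for grouping, aggregating and copying records by key.

An *all-pairs step* splits the points into blocks of size $s/\widetilde O(1)$, gives each pair of blocks to a machine, and aggregates the answers for each point. In this way every point can count the points in a ball around it, find the least label in that ball, or find its $O(1/\epsilon)$ nearest neighbors in a marked set. The step takes $O(1/\delta)$ rounds and $\widetilde O(n^2/s)$ total memory. We call an algorithm *scalable* if it meets these two bounds.

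## 3 Our framework

The first step is to construct a mapping coreset without ever collecting it.

**Theorem 1.** *For all $k$, $L$ and $p$, a scalable algorithm computes, with high probability, a mapping coreset of size at most $42k$ and cost $O(p)\cdot\mathrm{OPT}$.*

### 3.1 Clustering via a distributed mapping coreset

The second step replaces the single-machine computation of [3], and is the main new ingredient. Throughout, let

$$t=\lceil 800/\epsilon\rceil .$$

**Theorem 2.** *Given a mapping coreset of size at most $42k$ and cost $\mu$, a scalable algorithm computes, with high probability, at most $(1+\epsilon)k$ clusters of size at most $L$ whose cost is*

$$O\!\left(\min\Big\{\frac{p^2}{p-1},\ \ln t\Big\}\cdot t^{1-1/p}\right)(\mathrm{OPT}+\mu).$$

### 3.2 Balanced clustering in MapReduce

The complete algorithm is as follows.

1. Compute a mapping coreset $(S,f)$. If $|S|\le t^2$, solve the coreset instance on one machine and go to step 6.
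2. Select $O(\epsilon k)$ locations as hubs.
3. Partition $S$ at random into pieces of fewer than $t$ locations.
4. Compute a plan for each piece, using a common price per cluster to share the budget $k$.
5. Settle the exported points and seats at the hubs.
6. Pull the clusters back along $f$ and choose their centers.

Theorems 1 and 2 together give our main theorem. The time bound comes from the enumerations in Sections 4.2 and 4.4.

**Theorem 3.** *Fix $\delta\in(0,1)$ and $\epsilon\in(0,1]$. There is a MapReduce algorithm with local memory $O(n^\delta)$ and total memory $\widetilde O(n^{2-\delta})$ that runs in $O(1/\delta)$ rounds. For all $k$, $L$ and $1\le p\le\log_2n$, it returns with high probability an $(A,1+\epsilon)$-approximation, where*

$$A=O\!\left(p\cdot\min\Big\{\frac{p^2}{p-1},\ \log\frac2\epsilon\Big\}\cdot\epsilon^{-(1-1/p)}\right).$$

*Its local computation takes $n^{O(1/\epsilon)}$ time.*

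For $\delta=1-\gamma$ with $\gamma<1/3$, the algorithm uses $\widetilde O(n^{2\gamma})\le n^{1-\gamma}$ machines. It therefore meets the requirements of the model of Karloff et al. [15] used in [3]. The following corollaries hold for every $k$, in $O(1/\delta)$ rounds.

**Corollary 4.** *Balanced $k$-median has an $(O(\log(2/\epsilon)),1+\epsilon)$-approximation.*

**Corollary 5.** *For fixed $p>1$, balanced clustering has an $(O_p(\epsilon^{-(1-1/p)}),1+\epsilon)$-approximation. For $k$-means, the ratio on the sum of squared distances is $O(1/\epsilon)$.*

**Corollary 6.** *For fixed $\epsilon$ and every $p\le \log_2 n$, balanced clustering has an $(O_\epsilon(p),1+\epsilon)$-approximation.*

### 3.3 Optimality

Our lower bound rests on the following standard conjecture; see [19, 21].

**Conjecture** (One cycle versus two cycles). *For every $\delta<1$ and $\omega\ge1$ there is a $c>0$ with the following property. Every algorithm with local memory $N^\delta$ and total memory $N^\omega$ that distinguishes an $N$-cycle from two $(N/2)$-cycles with high probability takes at least $c\log N$ rounds, for infinitely many $N$.*

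**Theorem 7.** *Assume the conjecture, and fix $p\in(1,\infty]$, $\delta\in(0,1)$ and $\omega\ge1$. There is a $c'>0$ such that the following holds for all constants $\epsilon\in(0,1]$ and $A,T\ge1$. If a $T$-round algorithm with local memory $n^\delta$ and total memory $n^\omega$ returns an $(A,1+\epsilon)$-approximation with probability at least $9/10$, then*

$$T\ge c'\log\big(\epsilon^{-(1-1/p)}/A\big).$$

*This holds already for $L=2$ and $k=n/2$.*

Thus, if $T$ is independent of $\epsilon$, then $A=\Omega(\epsilon^{-(1-1/p)})$, which matches Corollary 5. An algorithm that uses at most $k$ clusters satisfies the hypothesis for every $\epsilon$. For $p>1$, it therefore cannot have both a constant ratio and a constant number of rounds.

## 4 Coresets and analysis

### 4.1 Constructing the coreset

The same sampling procedure selects the coreset and, later, the hubs. Let $X$ be a set of points with radii $r_v>0$ and weights $y_v\in(0,1]$. Balls are taken within $X$. Assume that

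- (a) $|B(v,r_v)|\ge1/y_v$ for all $v$;
- (b) $y_u<y_v$ implies $r_u\le2^{-1/p}r_v$.

Order $X$ by increasing radius, breaking ties by identifier. Let $\mathrm{next}(v)$ be the first point of $B(v,2r_v)$, and call $v$ a *sink* if $\mathrm{next}(v)=v$. Form a set $Z$ by taking all sinks and, in addition, each point $v$ independently with probability $y_v$. This requires one all-pairs step.

**Lemma 8.** *We have $\mathbb E|Z|\le2y(X)$. For every $x\in X$ and $\tau\ge0$,*

$$\Pr\big[d(x,Z)>(c+1+6\tau)r_x\big]\le e^{-\tau},$$

*where $c=0$ if all weights are equal and $c=4p$ otherwise. In particular, $\mathbb E\,d(x,Z)^p\le(11p\,r_x)^p$.*

*Proof.* Call $v$ *full* if $y(B(v,r_v))\ge1$. If $v$ is not full, then by (a) its ball contains a point of smaller weight, and (b) gives $r_{\mathrm{next}(v)}\le2^{-1/p}r_v$. So every sink is full, and if the weights are equal then every point is full.

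If $u$ precedes $v$ and both are sinks, then $d(u,v)>2r_v\ge r_u+r_v$. The balls $B(v,r_v)$ of the sinks are therefore disjoint, and there are at most $y(X)$ sinks. This proves the size bound.

Now follow the sequence $v_0=x$, $v_{i+1}=\mathrm{next}(v_i)$ until it reaches a sink. The radii along it do not increase. Put $r=r_x$, $\xi_i=d(x,v_i)$ and $R=(c+6\tau)r$. If the sink is within distance $R$ of $x$, we are done.

Otherwise, since $\xi_{i+1}\le\xi_i+2r_{v_i}$, the intervals $[\xi_i,\xi_i+2r_{v_i}]$ with $\xi_i\le R$ cover $[0,R]$. The intervals of points that are not full have total length at most $2r/(1-2^{-1/p})\le4pr$, and there are none if the weights are equal. Hence the intervals of full points cover a set of measure at least $6\tau r$.

Among these intervals, choose a maximal family whose left endpoints differ pairwise by more than $2r$. Every interval of a full point lies in $[\xi_j-2r,\xi_j+4r]$ for some chosen $j$, so at least $\tau$ intervals are chosen. The corresponding balls $B(v_j,r_{v_j})$ are disjoint, have weight at least 1 each, and lie in $B(x,R+r)$. The sample misses all of them with probability at most $e^{-\tau}$.

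Finally, an exponential random variable of mean 1 has $L_p$ norm at most $p$. So $d(x,Z)$ has $L_p$ norm at most $(4p+1+6p)r\le11pr$. ∎

*Proof of Theorem 1.* Fix $\lambda>0$. For $v\in V$, let $j$ be the largest nonnegative integer with $|B(v,(\lambda2^{-j})^{1/p})|\ge2^j$. Set $y_v=2^{-j}$ and $r_v=(\lambda y_v)^{1/p}$. Then (a) and (b) hold. We first show that

$$y(V)\le4k+3\cdot2^p\,\mathrm{OPT}^p/\lambda.\tag{1}$$

Let $K$ be an optimal cluster with center $o$. Put $W_K=\sum_{v\in K}d(v,o)^p$ and $\bar r=(2W_K/|K|)^{1/p}$. At least half of $K$ lies within distance $\bar r$ of $o$.

For $v\in K$, the maximality of $j$ says that the ball of radius $(\lambda y_v/2)^{1/p}$ around $v$ has fewer than $2/y_v$ points. So either this radius is less than $d(v,o)+\bar r$, or $|K|/2<2/y_v$. In both cases

$$y_v\le\frac4{|K|}+\frac{2^p\,(d(v,o)^p+\bar r^{\,p})}{\lambda}.$$

Summing over $v$ and $K$ gives (1).

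Let $S=Z$, and let $f$ map each point to a nearest point of $S$. Suppose that $\mathrm{OPT}>0$ and $2^p\mathrm{OPT}^p/k\le\lambda<2^{p+1}\mathrm{OPT}^p/k$. Then $y(V)\le7k$, and Lemma 8 gives

$$\mathbb E|S|\le14k,\qquad \mathbb E\mu^p\le(11p)^p\lambda\,y(V)\le14(22p)^p\,\mathrm{OPT}^p.$$

By Markov's inequality, with probability at least $1/3$ we have both $|S|\le42k$ and $\mu=O(p)\mathrm{OPT}$.

If $\mathrm{OPT}=0$, take $\lambda<2^{-p}$. Then $2r_v<1$ for all $v$, so every point is at distance zero from a sink. Thus $\mu=0$, and $\mathbb E|S|\le 8k$ by (1).

We try in parallel all $O(\log^2n)$ powers of two $\lambda\in[2^{-p-1}/n,\ 2^{p+1}n\Delta^p]$, each $O(\log n)$ times. We keep the cheapest coreset of size at most $42k$. The radii, the sinks and the map $f$ are all found by all-pairs steps. ∎

### 4.2 Comparing costs

The rest of this section proves Theorem 2. After merging locations at distance zero, we may assume that distinct locations are at distance at least 1. Write $m=|S|$.

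An *assignment* groups the moved points $f(v)$, $v\in V$, into clusters of size at most $L$, each with a center in $S$. Centers may coincide and need not belong to their clusters. The cost of an assignment is the $\ell_p$ norm of the distances from the moved points to their centers. The next lemma is the cost comparison of [3] in this notation.

**Lemma 9.** *There is an assignment with at most $k$ clusters and cost $\Lambda\le2(\mathrm{OPT}+\mu)$. Conversely, a scalable algorithm turns any assignment of cost $\Lambda'$ into a clustering of $V$ with the same cluster sizes and cost at most $2(\Lambda'+\mu)$.*

*Proof.* Keep the optimal clusters, and replace each center $o$ by its nearest location $\bar o$. For $v$ in the cluster of $o$,

$$d(f(v),\bar o)\le2d(f(v),o)\le2d(v,f(v))+2d(v,o).$$

Minkowski's inequality gives the first claim.

Conversely, returning the points to their original positions adds at most $\mu$ to the cost. In each nonempty cluster we then replace the center by the member closest to it, which at most doubles every distance. ∎

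We describe the assignment of cost $\Lambda$ by the number $z^*_v$ of centers at $v$ and the number $x^*_{uv}$ of points at $u$ that are served at $v$. Thus

$$\sum_vx^*_{uv}=w_u,\qquad\sum_ux^*_{uv}\le Lz^*_v,\qquad\sum_vz^*_v\le k,\qquad\sum_{u,v}x^*_{uv}d(u,v)^p=\Lambda^p.\tag{2}$$

If $m\le t^2$, one machine can find an optimal assignment with at most $k$ clusters. It enumerates the integer vectors $z$ with $\sum_v z_v\le k$ and solves a minimum-cost flow for each. This is needed only when $\epsilon k<m$, in which case the number of vectors depends only on $\epsilon$. When $\epsilon k\ge m$, opening $\lceil w_u/L\rceil$ clusters at each $u$ already gives cost zero with at most $k+m\le(1+\epsilon)k$ clusters.

From now on we assume $m>t^2$, and all balls are taken within $S$.

### 4.3 Hubs and pieces

Let $\rho_u$ be the least radius with $|B(u,\rho_u)|\ge t$. Then $\rho_u>0$ and $|B(u,\rho_u/2)|<t$. The triangle inequality gives $|\rho_u-\rho_v|\le d(u,v)$. Put

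$$\eta=\min\{p,\ \ln t\},\qquad\Gamma=\min\Big\{\frac p{p-1},\ 1+\ln t\Big\}.$$

**Lemma 10.** *A scalable algorithm selects a random set $H\subseteq S$ of hubs such that $\mathbb E|H|\le3m/t$ and the distances $\pi_u=d(u,H)$ satisfy $\mathbb E\pi_u^p\le(11\eta\rho_u)^p$.*

*Proof.* Apply Lemma 8 to $S$ with radii $\rho_u$ and equal weights $1/t$. Form $H$ by adding to $Z$ every $u$ with $d(u,Z)>(1+6\ln t)\rho_u$. Each location is added with probability at most $1/t$, which gives the size bound. Lemma 8 gives $\mathbb E\pi_u^p\le(11p\rho_u)^p$, and by construction $\pi_u\le7\rho_u\ln t$ always holds. ∎

**Lemma 11.** *A scalable algorithm partitions $S$ at random into pieces of fewer than $t$ locations, such that for all $u,v\in S$,*

$$\Pr[u\text{ and }v\text{ are separated}]\le\Gamma\,t^{p-1}\left(\frac{512\,d(u,v)}{\max\{\rho_u,\rho_v\}}\right)^p.$$

*Proof.* Write

$$\theta(u,v)=\frac{d(u,v)}{\max\{\rho_u,\rho_v\}},\qquad\nu_u=|B(u,\rho_u/64)|.$$

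In the complete graph on $S$, call the edge $uv$ *free* if $\theta(u,v)\le1/(512\max\{\nu_u,\nu_v\})$. Give free edges length zero, and give every other edge length $\theta(u,v)$. Let $D$ be the resulting shortest-path distance.

**Short paths stay local.** We claim that a path from $u$ of length less than $1/8$ stays in $B(u,\rho_u/2)$.

Suppose not, and write $\rho=\rho_u$. Then there is a simple path $u=u_0,\dots,u_j$ of length less than $1/8$ on which only $u_j$ is outside this ball. For $i<j$, put $d_i=d(u_i,u_{i+1})$ and $\theta_i=\theta(u_i,u_{i+1})$. We have $\rho/2\le\rho_{u_i}\le3\rho/2$ and $\theta_i<1/8$. Since $d_i\le\theta_i(3\rho/2+d_i)$, it follows that $d_i\le2\rho\theta_i$.

Give $u_i$ the position $d_0+\dots+d_{i-1}$, and keep the edges $u_iu_{i+1}$ for which $u_i$ has position less than $\rho/2$. The kept edges satisfy $\sum d_i\ge\rho/2$, and hence $\sum\theta_i\ge1/4$.

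Divide $[0,\rho/2)$ into 64 windows of width $\rho/128$. If $N$ vertices have their positions in one window, each of them has $\nu_{u_i}\ge N$, because $\rho/128\le\rho_{u_i}/64$. The free edges starting in that window therefore contribute at most $1/512$ to $\sum\theta_i$. Over all windows, the free edges contribute at most $1/8$. The other kept edges then have total length at least $1/8$, a contradiction.

**The partition.** Choose $R$ uniformly from $[1/32,1/16]$ and, independently, a uniformly random order of $S$. Each $u$ joins the piece of the first location $q$ with $D(u,q)\le R$.

By the claim, the piece of $q$ lies in $B(q,\rho_q/2)$, so it has fewer than $t$ locations. The claim also shows that $u$ can find its piece from its $t$ nearest locations and their values of $\rho$, $\nu$ and random rank. The construction is therefore scalable.

**The separation probability.** The ends of a free edge are never separated. Consider any other edge $uv$, labeled so that $\nu_u\ge\nu_v$, and write $\theta=\theta(u,v)$. We show that

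$$\Pr[u\text{ and }v\text{ are separated}]\le64\,\theta\,\big(1+\ln(t/\nu_u)\big).\tag{3}$$

This is trivial if $\theta>1/64$, so assume $\theta\le1/64$. Each of the $\nu_u$ locations of $B(u,\rho_u/64)$ is then within $D$-distance $1/32\le R$ of both $u$ and $v$.

List the other locations within $D$-distance $1/16$ of $\{u,v\}$ as $q_1,q_2,\dots$, in nondecreasing order of $D_i=D(q_i,\{u,v\})$. They all satisfy $D(u,q_i)<1/8$, so by the claim there are at most $t-\nu_u$ of them.

Suppose $u$ and $v$ are separated. Then the first location within $D$-distance $R$ of $\{u,v\}$ is within $R$ of only one of them, so it is some $q_i$. This requires $D_i\le R<D_i+\theta$, which has probability at most $32\theta$. It also requires $q_i$ to precede $q_1,\dots,q_{i-1}$ and all of $B(u,\rho_u/64)$, an independent event of probability $1/(\nu_u+i)$. Summing over $i$ gives at most $32\theta\ln(t/\nu_u)$, which proves (3).

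For $1\le Y\le t$ we have $1+\ln Y\le\Gamma Y^{p-1}$, using $\ln Y\le Y^{p-1}/(p-1)$ when $p>1$. Take $Y=t/\nu_u$. Since $uv$ is not free, $Y<512t\theta$. So (3) is at most $64\theta\,\Gamma(512t\theta)^{p-1}\le\Gamma t^{p-1}(512\theta)^p$. ∎

We choose the hubs and the pieces independently of each other.

### 4.4 Solving the pieces

**Definition 3** (Plan). *A plan for a piece $P$ consists of nonnegative integers $x_{uv}$, $a_u$, $b_v$ and $z_v\le n$, for $u,v\in P$, such that*

$$\sum_{v\in P}x_{uv}+a_u=w_u\quad(u\in P),\qquad\sum_{u\in P}x_{uv}+b_v\le Lz_v\quad(v\in P).$$

*Its cost $W$ and its size $\kappa$ are*

$$W=\sum_{u,v\in P}x_{uv}d(u,v)^p+\sum_{u\in P}(a_u+b_u)\pi_u^p,\qquad\kappa=\sum_{u\in P}\Big(z_u+\frac{a_u-b_u}L\Big).$$

The plan opens $z_v$ clusters at $v$, exports $a_u$ points from $u$, and exports $b_v$ empty seats from $v$.

**Lemma 12.** *For every choice of hubs and pieces, there are plans of total size at most $k$ whose total cost $W^*$ satisfies $W^*\le2n\Delta^p$ and*

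$$\mathbb EW^*\le3\,\Gamma t^{p-1}(5632\,\eta\Lambda)^p.$$

*Proof.* Start from (2). Keep $z^*$, and keep $x^*_{uv}$ whenever $u$ and $v$ lie in the same piece. If they are separated, add $x^*_{uv}$ to both $a_u$ and $b_v$. The resulting plans are feasible. Since $\sum_ua_u=\sum_vb_v$, their total size is $\sum_v z_v^*\le k$.

Each of the $n$ points costs either $d(u,v)^p$ or $\pi_u^p+\pi_v^p$, so $W^*\le 2n\Delta^p$. By independence and Lemmas 10 and 11, the expected cost of such a point is at most

$$\big(1+2\Gamma t^{p-1}(11\cdot512\,\eta)^p\big)\,d(u,v)^p.$$

Summing with weights $x^*_{uv}$ completes the proof. ∎

**Lemma 13.** *A scalable algorithm computes plans of total size at most $k+t$ and total cost at most $2W^*$.*

*Proof.* For every power of two $\lambda\in[1/(4t),\,4n\Delta^p]$, each piece finds a plan that minimizes $W+\lambda\kappa$. To do so it enumerates the at most $(n+1)^t$ vectors $z$. For fixed $z$, what remains is a transportation problem, which has an integral optimum. This takes $\widetilde O(1)$ memory per piece.

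Summing the constraints shows that every plan for $P$ has size at least $w(P)/L$. The plan with $x_{uu}=w_u$ and $z_u=\lceil w_u/L\rceil$ has cost zero and size at most $w(P)/L+t$. Every minimizer therefore satisfies

$$w(P)/L\le\kappa\le w(P)/L+t,\qquad W\le\lambda t.\tag{4}$$

Let $W(\lambda)$ and $\kappa(\lambda)$ be the totals over all pieces. Comparison with the plans of Lemma 12 gives

$$W(\lambda)+\lambda\big(\kappa(\lambda)-k\big)\le W^*.\tag{5}$$

At the smallest price, (4) shows that each plan costs less than 1, and hence costs zero. If $\kappa(\lambda)\le k+t$ at this price, we are done. At the largest price, (5) gives $\kappa(\lambda)\le k+1$. In the remaining case there is thus a price $\lambda$ with

$$\kappa(\lambda)>k+t\ge\kappa(2\lambda).$$

Switch the pieces, in any fixed order, from their plans at price $\lambda$ to their plans at price $2\lambda$. Stop as soon as the total size is at most $k+t$. A prefix sum finds the stopping point. By (4), a switch changes the total size by at most $t$, so the final size exceeds $k$.

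By optimality at price $2\lambda$, a switch raises the cost by at most $2\lambda$ times the decrease in size. The final cost is therefore at most

$$W(\lambda)+2\lambda(\kappa(\lambda)-k)\le2W^*,$$

where the inequality follows from (5). ∎

### 4.5 Settling at the hubs

**Lemma 14.** *Given plans of total size $\kappa\le k+t$ and total cost $W$, a scalable algorithm computes an assignment with at most $\kappa+2|H|$ clusters and cost at most $3W^{1/p}$.*

*Proof.* First subtract $\lfloor b_v/L\rfloor$ from $z_v$ and reduce $b_v$ modulo $L$. This preserves feasibility and size, and does not increase the cost. It also ensures that $\sum_vz_v\le\kappa+m=O(n)$.

At each location $v$, open $z_v$ *local* clusters. Distribute among them the $\sum_ux_{uv}$ points served at $v$ and $b_v$ reserved seats, with at most $L$ items in each cluster.

Assign every location to a nearest hub, and let $U_h$ be the set assigned to $h$. Put the $a(U_h)$ points exported from $U_h$ into $\lceil a(U_h)/L\rceil$ new clusters centered at $h$. All points are now assigned, at cost at most $W^{1/p}$.

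The local clusters centered in $U_h$ contain $b(U_h)$ reserved seats, so there are at least $b(U_h)/L$ such clusters. Dissolve the $\lfloor b(U_h)/L\rfloor$ of them whose centers are closest to $h$. If the dissolved clusters contain $Y$ points and $Y'$ reserved seats, then $Y+Y'\le b(U_h)$. The surviving local clusters in $U_h$ therefore have at least $Y$ reserved seats. Move the $Y$ points into distinct such seats.

When a point moves, its center changes from some $v\in U_h$ to some $v'\in U_h$ with $\pi_v\le\pi_{v'}$. Its distance to its center grows by at most $\pi_v+\pi_{v'}\le2\pi_{v'}$. No point moves twice, and no seat is used twice. By Minkowski's inequality, the cost grows by at most

$$2\Big(\sum_vb_v\pi_v^p\Big)^{1/p}\le2W^{1/p}.$$

The final number of clusters is

$$\sum_vz_v+\sum_{h\in H}\Big(\Big\lceil\frac{a(U_h)}L\Big\rceil-\Big\lfloor\frac{b(U_h)}L\Big\rfloor\Big)\le\kappa+2|H|.$$

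Nearest hubs are found by an all-pairs step. Every other step sorts $O(n)$ points or clusters and matches consecutive ranges by prefix sums. Reserved seats are stored as one count per cluster. ∎

### 4.6 Wrapping up

*Proof of Theorem 2.* The case $m\le t^2$ was handled in Section 4.2. Otherwise, by Lemmas 10 and 12 and Markov's inequality, with probability at least $1/3$ we have both

$$|H|\le9m/t\qquad\text{and}\qquad W^*\le9\,\Gamma t^{p-1}(5632\,\eta\Lambda)^p.$$

Apply Lemmas 13, 14 and 9 in turn. Since $t<m/t$ and $m\le42k$, the number of clusters is at most

$$k+t+18m/t\le k+798k/t\le(1+\epsilon)k.$$

The cost is at most

$$2\big(3(2W^*)^{1/p}+\mu\big)=O\big(\eta\,\Gamma\,t^{1-1/p}\big)(\mathrm{OPT}+\mu).$$

By definition, $\eta\Gamma\le p^2/(p-1)$. Also $\eta\Gamma\le2(1+\ln t)$, because one of $p$ and $p/(p-1)$ is at most 2. This gives the stated bound.

Finally, we run $O(\log n)$ independent copies in parallel and keep the cheapest output with at most $(1+\epsilon)k$ clusters. ∎

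## 5 A matching lower bound

We now prove Theorem 7. Let $\mathcal A$ be an algorithm as in the theorem, and put

$$g=\Big\lfloor\frac{\epsilon^{-(1-1/p)}}{80A}\Big\rfloor.$$

If $g<4$, the claim follows from $T\ge1$ by taking $c'$ small. So assume $g\ge4$, and let $M=\lfloor1/(40\epsilon g)\rfloor$. Since $A\ge1$, we have $M\ge2$ and $M>1/(80\epsilon g)$. It follows that

$$\epsilon gM\le\frac1{40},\qquad A^p\le\frac{M^{p-1}}{80g}\ \text{ if }p<\infty,\qquad A<M\ \text{ if }p=\infty.\tag{6}$$

### 5.1 Composing permutations

**Lemma 15.** *Given permutations $\sigma_1,\dots,\sigma_g$ of $[N]$ as distributed lists, one can compute $\sigma=\sigma_g\circ\dots\circ\sigma_1$ with high probability in $T+O(1/\delta)$ rounds. The computation uses $O(\log^2N)$ parallel runs of $\mathcal A$ on instances with $4NgM$ points.*

*Proof.* Suppose each $i\in[N]$ holds a bit. We show how to deliver that bit to $\sigma(i)$, for all $i$ at once. Applying this in parallel to the binary digits of $i$ yields $\sigma^{-1}$, and sorting then yields $\sigma$.

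**The instance.** Take vertices $(j,\ell)$ for $j\in[N]$ and $0\le\ell\le g$, and join $(j,\ell-1)$ to $(\sigma_\ell(j),\ell)$. This gives $N$ disjoint paths. The path with *tip* $(i,0)$ carries the bit of $i$. Add a second copy of all the paths, with complemented bits. Identify all vertices of the last layers into one *root*, and subdivide every edge into $M$ unit edges.

The result is a tree with $2N$ *legs* of length $gM$, exactly $N$ of which carry the bit 1. The *depth* of a node is its tree distance from the root.

Place $N$ points at the root, one point at each tip whose bit is 1, and two points at every other node. The distance between two points is the minimum of $M$ and their tree distance. There are $n=4NgM$ points. Set $L=2$ and $k=n/2$.

Give every vertex of the unsubdivided tree an independent random name of $O(\log N)$ bits. With high probability the names are distinct, and we condition on this. A point is described by the names of the ends of the original edge containing it, its depth, and its index among the points at its node. For an original vertex we use the edge toward the root, and for the root we use its own name.

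Two points at tree distance less than $M$ lie on original edges that are equal or share an end. So the descriptions determine all distances. Each description is generated from one entry of one permutation, together with the names and, at a tip, the bit. We sort the descriptions and run $\mathcal A$. The preparation takes $O(1/\delta)$ rounds.

**Most legs are paired locally.** On a leg with bit 0, pair the two points at each node. On a leg with bit 1, form one pair across each unit edge, using a root point for the last pair. This shows that $\mathrm{OPT}^p\le NgM$, and that $\mathrm{OPT}\le1$ if $p=\infty$.

Suppose that $\mathcal A$ succeeds. It returns at most $(1+\epsilon)k$ clusters on $2k$ points, so at most $2\epsilon k=4\epsilon NgM\le N/10$ clusters are singletons.

Call a pair *long* if its two points are at distance $M$. By (6), there are at most $A^pNgM/M^p\le N/80$ long pairs, and there are none if $p=\infty$. Call a leg *spoiled* if one of its points outside the root is a singleton or belongs to a long pair. At most $N/10+2N/80=N/8$ legs are spoiled.

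Exchanging the names on two legs with the same bit preserves the distribution of the names and leaves the sorted input unchanged. Hence the event that $\mathcal A$ succeeds and a given leg is spoiled has the same probability for all $N$ legs with that bit. This probability is therefore at most $1/8$. So for any given leg, with probability at least $1-1/8-1/10>2/3$, the algorithm succeeds and the leg is unspoiled.

**Reading the bit.** Consider an unspoiled leg, and let $X$ be the set of its points of depth at least $M$. The parity of $|X|$ is the bit of the leg. So is the parity of the number of pairs with exactly one point in $X$.

Such a pair is not long, so its other point lies on the same leg at a depth in $\{1,\dots,M-1\}$. Conversely, suppose a point of this leg at such a depth has a partner of depth at least $M$. Their pair is not long, so the partner is on the same leg and belongs to $X$.

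The bit is therefore the parity of the number of points in the interior of the leg's last original edge whose partners have depth at least $M$. That edge was generated by an entry $(j,\sigma_g(j))$ with $\sigma_g(j)=\sigma(i)$. Aggregating by this entry delivers the bit to $\sigma(i)$ in $O(1/\delta)$ rounds. A majority vote over $O(\log N)$ independent runs makes all bits correct with high probability. ∎

### 5.2 From permutations to cycles

*Proof of Theorem 7.* Let the input be one $N$-cycle or two $(N/2)$-cycles. On its $2N$ directed edges, define the permutation $\varphi(u,v)=(v,w)$, where $w$ is the neighbor of $v$ other than $u$. Then $\varphi^{N/2}$ is the identity exactly when there are two cycles.

Let $b=\lfloor g/2\rfloor\ge2$, and compute $\varphi^{N/2}$ by Horner's rule in base $b$. Each step replaces the current permutation $\sigma$ by $\sigma^b\varphi^e$ for a digit $e<b$. This is a product of at most $g$ permutations, so Lemma 15 applies after padding with identities. The total number of rounds is at most

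$$\big(T+O(1/\delta)\big)\Big(1+\frac{\log N}{\log b}\Big).$$

Since $g$ and $M$ are constants, for large $N$ the local memory is at most $N^{(1+\delta)/2}$ and the total memory is at most $N^{\omega+1}$. The conjecture therefore gives $T+O(1/\delta)\ge c\log b$, where $c$ depends only on $\delta$ and $\omega$.

Finally, $T\ge1$ and $\log(\epsilon^{-(1-1/p)}/A)\le\log(80(g+1))=O(\log b)$. The theorem follows. ∎

## References

[1] A. Azarmehr, S. Behnezhad, R. Jayaram, J. Łącki, V. Mirrokni, and P. Zhong, *Massively parallel minimum spanning tree in general metric spaces*, arXiv:2408.06455, 2024.

[2] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler, *Facility location in sublinear time*, in ICALP, 2005.

[3] M. Bateni, A. Bhaskara, S. Lattanzi, and V. Mirrokni, *Distributed balanced clustering via mapping coresets*, in NIPS, 2014.

[4] S. Bhore, A. Filtser, E. Oh, H. Shin, and H. Singh, *Geometric hashing in MPC with applications to clustering and stochastic embeddings*, arXiv:2610.21371, 2026.

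[5] G. Calinescu, H. Karloff, and Y. Rabani, *Approximation algorithms for the 0-extension problem*, in SODA, 2001.

[6] K. Cheng, G. Mo, and H. Ding, *Constant-factor approximation for capacitated clustering in low dimension with $(1+\varepsilon)k$ centers*, arXiv:2610.40625, 2026.

[7] A. Czumaj, G. Gao, S. H.-C. Jiang, R. Krauthgamer, and P. Veselý, *Fully scalable MPC algorithms for clustering in high dimension*, in ICALP, 2024.

[8] A. Czumaj, S. H.-C. Jiang, Y. Jin, J. Lou, and W. Wang, *Fully scalable MPC algorithms for Euclidean clustering: constant approximation in constant rounds*, arXiv:2604.00954, 2026.

[9] H. Dai and S. Li, *Simpler algorithms for capacitated $k$-median with $(1+\epsilon)$-violations using new inequalities*, arXiv:2610.23348, 2026.

[10] H. Esfandiari, V. Mirrokni, and P. Zhong, *Streaming balanced clustering*, arXiv:1910.00788, 2019.

[11] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, J. Comput. Syst. Sci., 69 (2004).

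[12] M. T. Goodrich, N. Sitchinava, and Q. Zhang, *Sorting, searching, and simulation in the MapReduce framework*, in ISAAC, 2011.

[13] L. Huang, J. Li, P. Lu, and X. Wu, *Coresets for constrained clustering: general assignment constraints and improved size bounds*, arXiv:2301.08460, 2023.

[14] K. Jain and V. V. Vazirani, *Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation*, J. ACM, 48 (2001).

[15] H. Karloff, S. Suri, and S. Vassilvitskii, *A model of computation for MapReduce*, in SODA, 2010.

[16] S. Li, *On uniform capacitated $k$-median beyond the natural LP relaxation*, in SODA, 2015.

[17] S. Li, *Approximating capacitated $k$-median with $(1+\epsilon)k$ open facilities*, in SODA, 2016.

[18] R. R. Mettu and C. G. Plaxton, *The online median problem*, SIAM J. Comput., 32 (2003).

[19] D. Nanongkai and M. Scquizzato, *Equivalence classes and conditional hardness in massively parallel computations*, arXiv:2001.02191, 2020.

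[20] M. Prabhu, C. Schwiegelshohn, S. Shyam, and E. Waingarten, *Coresets for capacitated clustering via dual concentration*, arXiv:2611.09600, 2026.

[21] G. Yaroslavtsev and A. Vadapalli, *Massively parallel algorithms and hardness for single-linkage clustering under $\ell_p$-distances*, in ICML, 2018.
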